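# The Bayes Code for the Quadtree Model of Images at a Cost Sublinear in the Depth of the Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nakahara and Matsushima represented the block segmentation of an image by a random quadtree of depth at most $D$, and calculated the Bayes optimal coding probability in $O(D)$ operations per pixel. However, their algorithm processes every node between the pixel and the root. In this paper, we calculate the same probability without doing so. We prove that, for every image, all the large blocks containing a pixel can be replaced by one polynomial per symbol and context. For any fixed finite alphabet and set of contexts, this gives full working precision in $O(\sqrt D)$ word operations per pixel. It also reduces the bit cost per pixel from $O(D^2\log D)$ to $O(D\log^2D)$, which is within a factor $O(\log^2D)$ of the output length. For the Bernoulli model implemented by Nakahara and Matsushima, $O(\log^2D)$ word operations per pixel suffice, and exact calculation takes $O(D^{1/2+\epsilon})$ real operations per pixel. All these costs are amortized over the image.

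## I. Introduction

### A. Lossless image compression with the Bayes code

When a stochastic generative model and a prior are assumed, the Bayes code minimizes the expected code length averaged over the prior [2]. Its coding probability is a mixture over all models and parameters. Therefore, once the model is fixed, the remaining problem is the cost of this mixture.

Nakahara and Matsushima [1] treated images of $N=4^D$ pixels whose statistics change between the leaves of an unknown quadtree. Their main theorem reduces the mixture over all quadtrees to a recursion along the $D+1$ blocks containing the current pixel. Thus, an image is coded in $O(N\log N)$ operations.

### B. The cost of weighting over trees

The recursion comes from context tree weighting and the Bayes code for context trees [3], [4]. Quadtree methods for sequential image coding were also studied in [5]. Partition tree weighting [6] is the one-dimensional counterpart and has the same overhead of $\log N$. Later studies extended the model to improper quadtrees [7], variable split positions [8], and mixtures of autoregressive models [9]. To our knowledge, none of them evaluates the mixture of [1] in $o(D)$ operations per pixel.

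There are two related lines of work. In online learning, Lu and Hazan [10] reduced a logarithmic overhead to a doubly logarithmic one. However, they changed the mixture and weakened the regret bound. Orabona [11, Proposition 28] evaluated a one-parameter mixture sequentially over $T$ steps in $O(T\log^2T)$ operations, given its moments. In our problem, the mixture changes whenever the scan enters a new block, and each moment is a sum of about $D$ terms. Hence, that result alone gives no saving.

### C. The contribution of this paper

We keep the mixture and the raster scan of [1], and have the following purposes.

1. To prove that, on every image, the posterior of the parameters of the large blocks containing a pixel is concentrated near one common point.
2. To derive from this fact algorithms whose cost per pixel is sublinear in $D$.
3. To obtain a sublinear cost also in exact arithmetic.

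Several tools are taken from earlier work. Replacing a cluster by its moments is the idea of the fast multipole method [12]. Tabulating a polynomial modulo small primes is due to Kedlaya and Umans [13]. Lemma 5 is a transposed product tree [14], used sequentially as in [11]. The exact algorithm uses rectangular matrix multiplication [15].

Section II describes the model, and Section III its Bayes code. Section IV gives the algorithms and the main theorems. Section V compares the costs, Section VI lists future works, and Section VII concludes. The proofs are in the appendices.

## II. The stochastic model

Let $\mathcal V$ be a finite set of at least two pixel values. An image has side $2^D$, where $D$ is the $d_{\max}$ of [1]. Its pixels are $v_0,\dots,v_{N-1}$ in raster order, and $v^t=v_0\cdots v_t$. The base of $\log$ is 2.

**Definition 1.** A *block of height $j$* is one of the aligned squares of side $2^j$ that tile the image. The whole image is $s_\lambda$, and $\mathrm{Ch}(s)$ is the set of the four quadrants of $s$. A *model* $m$ is a full quadtree of blocks rooted at $s_\lambda$, with leaves $\mathcal L^m$ and inner nodes $\mathcal I^m$.

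**Definition 2.** Let $\mathcal C$ be a finite set. The *context* $c_t\in\mathcal C$ is a given function of $v^{t-1}$, for example the values of some neighboring pixels. The *label* of pixel $t$ is $(c_t,v_t)$, and $\kappa=|\mathcal C||\mathcal V|$ is the number of labels. Let $\Theta$ be the set of nonnegative vectors $\theta=(\theta_{(c,v)})$ with $\sum_v\theta_{(c,v)}=1$ for each $c$.

**Assumption 1.** Each leaf $s\in\mathcal L^m$ has a parameter $\theta^s\in\Theta$. If pixel $t$ lies in $s$, its conditional probability given the past, the model and the parameters is $\theta^s_{(c_t,v_t)}$.

The case $\kappa=2$ is the Bernoulli model used in the experiments of [1].

**Assumption 2.** As in [1], the prior of the model is
$$p(m)=\prod_{s\in\mathcal L^m}(1-g_s)\prod_{s\in\mathcal I^m}g_s,$$
where $g_s\in[0,1]$, and $g_s=0$ at height 0. Given $m$, the parameters are independent, and $\theta^s$ has a prior $p_s$ that does not depend on $m$.

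For vectors of nonnegative integers indexed by labels, we write $|\mathbf a|=\sum_\sigma a_\sigma$, $\theta^{\mathbf a}=\prod_\sigma\theta_\sigma^{a_\sigma}$, and $\binom{\mathbf a}{\mathbf r}=\prod_\sigma\binom{a_\sigma}{r_\sigma}$. The unit vector of the label $\nu$ is $\mathbf 1_\nu$. The marginal and the maximum likelihood are
$$Z_s(\mathbf a)=\int\theta^{\mathbf a}\,p_s(\mathrm d\theta),\qquad \hat Z(\mathbf a)=\max_{\theta\in\Theta}\theta^{\mathbf a}.$$

## III. The Bayes code for the model

By [2], the Bayes optimal coding probability is
$$q^*(v_t|v^{t-1})=\frac{p(v^t)}{\sum_{v\in\mathcal V}p(v^{t-1}v)},\tag{1}$$
where $p$ is marginalized over the model and the parameters. Let $\mathbf a_s(v^t)$ count the labels of those pixels of $v^t$ that lie in $s$. The main theorem of [1], in unnormalized form, is as follows.

**Proposition 1** ([1, Theorem 1]; cf. [3]). *Let*
$$W_s(v^t)=(1-g_s)Z_s(\mathbf a_s(v^t))+g_s\prod_{u\in\mathrm{Ch}(s)}W_u(v^t),\tag{2}$$
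*where the second term is absent at height 0. Then $p(v^t)=W_{s_\lambda}(v^t)$.*

Indeed, expanding (2) gives $\sum_m p(m)\prod_{s\in\mathcal L^m}Z_s(\mathbf a_s(v^t))$. A new pixel changes $W_s$ for only $D+1$ blocks, which gives the cost $O(D)$.

In [1], the distribution inside a block may be arbitrary. It enters only through the predictive distribution $\tilde q(\cdot|v^{t-1},s)$ given that $s$ is a leaf. In that generality, the cost cannot be reduced.

**Proposition 2.** *Let $g_s=1/2$ above height 0, and let arbitrary block models be accessible only by queries for $\tilde q(\cdot|v^{t-1},s)$. A deterministic algorithm that calculates every $q^*(\cdot|v^{t-1})$ with relative error at most $2^{-D-3}$ makes at least $(D+1)N$ queries in the worst case.*

The proof is in Appendix A. Thus, any improvement must use some structure of the block model, such as Assumption 1.

## IV. The efficient algorithms to calculate the coding probability

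First, we fix the measures of cost. Let $P\ge D$ be the required number of correct bits.

**Definition 3.** A *word* is an integer or a floating-point number of $O(P)$ bits. A *word operation* is an arithmetic operation, a comparison, or a random memory access on words. The *bit cost* of an operation whose operands and addresses have at most $b$ bits is $b\log(b+1)$, in accordance with the cost of multiplication in [16].

**Assumption 3.** The following hold.

- (a) There is a constant $A$ such that $Z_s(\mathbf a)\ge(|\mathbf a|+2)^{-A}\hat Z(\mathbf a)$ for all $s$ and $\mathbf a$.
- (b) After $O(N)$ word operations of preprocessing, $c_t$ and $Z_s(\mathbf a)$ for $|\mathbf a|\le2N$ are available in $O(1)$ word operations, the latter to any prescribed $O(P)$ significant bits.
- (c) Above height 0, each $g_s$ is a $P$-bit binary fraction in $(0,1)$.

Any fixed product of Dirichlet priors, used for all blocks, satisfies the conditions on $Z_s$ (Appendix A). In particular, the experimental setting of [1] satisfies Assumption 3. The implied constants below may depend on $\kappa$ and $A$.

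Next, we cut the path at a height $i$, where $1\le i\le D$. Fix a time $t_0$, and let $s_0\subset\dots\subset s_D$ be the blocks containing pixel $t_0$. Put $\mathbf a_j=\mathbf a_{s_j}(v^{t_0-1})$ and
$$\omega_D=1,\qquad \omega_{j-1}=\omega_j\,g_{s_j}\prod_{u\in\mathrm{Ch}(s_j)\setminus\{s_{j-1}\}}W_u(v^{t_0-1}).\tag{3}$$
We collect the large blocks into one measure on $\Theta$:
$$\mu(\mathrm d\theta)=\sum_{j=i}^D\omega_j(1-g_{s_j})\,\theta^{\mathbf a_j}p_{s_j}(\mathrm d\theta).$$
Its moments are
$$U(\mathbf e)=\int\theta^{\mathbf e}\,\mathrm d\mu=\sum_{j=i}^D\omega_j(1-g_{s_j})Z_{s_j}(\mathbf a_j+\mathbf e).\tag{4}$$

**Lemma 1.** *Under Assumptions 1 and 2, suppose that pixels $t_0,\dots,t$ lie in $s_i$. Let $\mathbf e$ count the labels of pixels $t_0,\dots,t-1$, and let $\nu=(c_t,v_t)$. Then*
$$p(v^t)=U(\mathbf e+\mathbf 1_\nu)+\omega_i\,g_{s_i}\prod_{u\in\mathrm{Ch}(s_i)}W_u(v^t).\tag{5}$$

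The second term costs $O(i)$ operations per pixel. Our task is to calculate the first term without the sum in (4).

We choose an integer $\rho$ with $2\log P\le\rho\le\lceil\sqrt P\rceil$, and put
$$R=2^\rho,\qquad L=R^{2\kappa},\qquad i=6\log L,\qquad k=\left\lceil\frac{P+7}{\log L}\right\rceil.\tag{6}$$
If $P$ is below a suitable constant or $i>D$, we use Proposition 1 itself. Hence, we assume that $P$ is large and $i\le D$. Then $R\ge P^2$, $L\ge P^8$, $k\le P$, and $L^k=2^{O(P)}$. A block of height $i$ has $L^{12}$ pixels.

**Definition 4.** The scan is divided into consecutive *runs*. For a run starting at $t_0$, the set of *frequent* labels is $\mathcal F=\{\sigma: a_{i,\sigma}\ge L^6\}$. The run ends with the first pixel $t\ge t_0$ such that $L$ divides $t+1$ or the label of $t$ is not frequent.

Since $L$ divides $2^i$, a run stays in $s_i$. During a run, the vector $\mathbf e$ of Lemma 1 belongs to
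$$\mathcal E=\{\mathbf e:\ |\mathbf e|<L,\ e_\sigma=0\text{ for }\sigma\notin\mathcal F\}.$$

For a label $\sigma=(c,v)$ with $a_{i,\sigma}>0$, put
$$\hat\theta_\sigma=\frac{a_{i,\sigma}}{\sum_{v'}a_{i,(c,v')}},\qquad z_\sigma=\frac{\theta_\sigma}{\hat\theta_\sigma}-1.$$
For every label $\nu$, frequent or not, let $\mu_\nu$ be the probability measure $\theta_\nu\,\mu(\mathrm d\theta)/U(\mathbf 1_\nu)$.

**Lemma 2.** *Under Assumptions 1–3, for every image, run, and label $\nu$,*
$$\mu_\nu\big(\{\theta:\ |z_\sigma|>L^{-2}\text{ for some }\sigma\in\mathcal F\}\big)\le2^{-L^2/8}.$$

Lemma 2 does not assume that the image was generated by the model. It holds because a large block whose parameter fits $s_i$ badly is outweighed by the segmentation that separates $s_i$ from it.

**Definition 5.** For vectors $\mathbf e$ and $\mathbf r$ supported on $\mathcal F$, let
$$G_\nu(\mathbf e)=\frac{U(\mathbf e+\mathbf 1_\nu)}{U(\mathbf 1_\nu)\,\hat\theta^{\mathbf e}},\qquad \gamma_{\nu,\mathbf r}=\sum_{\mathbf f\le\mathbf r}(-1)^{|\mathbf r-\mathbf f|}\binom{\mathbf r}{\mathbf f}G_\nu(\mathbf f).\tag{7}$$
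For $|\mathbf r|\le k$, choose integers $\Gamma_{\nu,\mathbf r}$ with
$$|\Gamma_{\nu,\mathbf r}-L^{14k}\gamma_{\nu,\mathbf r}|\le L^{12k},\tag{8}$$
and define the polynomial
$$H_\nu(\mathbf e)=k!\sum_{|\mathbf r|\le k}\Gamma_{\nu,\mathbf r}\binom{\mathbf e}{\mathbf r}.$$

**Lemma 3.** *The polynomial $H_\nu$ has integer coefficients. For $\mathbf e\in\mathcal E$, we have $1/2\le G_\nu(\mathbf e)\le2$ and $0<H_\nu(\mathbf e)<L^{16k}$, and the number*
$$\frac{U(\mathbf 1_\nu)\,\hat\theta^{\mathbf e}\,H_\nu(\mathbf e)}{k!\,L^{14k}}\tag{9}$$
*approximates $U(\mathbf e+\mathbf 1_\nu)$ with relative error less than $2^{-P-4}$.*

**Lemma 4.** *With $O(N)$ word operations once and $O(L)$ word operations per run, integers satisfying (8) can be chosen and the values $H_\nu(\mathbf e)$ along the run can be calculated sequentially at any one of the following costs per pixel:*

- *(a) bit cost $O(P\log^2P)$, if $\rho=\lceil2\log P\rceil$;*
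- *(b) $O(k)$ word operations;*
- *(c) amortized $O(\log^2P)$ word operations, if $\kappa=2$.*

The algorithm starts from $\mathbf a_s=\mathbf 0$ and $W_s=1$ for all blocks. It processes each run as follows.

1. Calculate $\omega_i,\dots,\omega_D$, $\mathcal F$, $\hat\theta$, and every $U(\mathbf 1_\nu)$. Prepare every $H_\nu$ by Lemma 4.
2. At pixel $t$, evaluate (5) for each candidate value, using (9) for the first term and (2) for the second. Output the normalized values as in (1).
3. Read $v_t$. Update $\mathbf a_s$ and $W_s$ for the blocks of height less than $i$ that contain the pixel. If the run continues, update $\mathbf e$ and $\hat\theta^{\mathbf e}$ and return to 2.
4. At the end of the run, update $\mathbf a_s$ and $W_s$ for $s_i,\dots,s_D$.

The output at time $t$ depends only on $v^{t-1}$, so the decoder can perform the same calculation. Our main result is the following.

**Theorem 1.** *Under Assumptions 1–3, for every $P\ge D$ and every image, one can calculate sequentially and deterministically numbers $\hat q(v|v^{t-1})$, whose sum over $v$ is at most 1, such that*
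$$\left|\frac{\hat q(v|v^{t-1})}{q^*(v|v^{t-1})}-1\right|\le2^{-P}\qquad(0\le t<N,\ v\in\mathcal V).$$
*Each of the following total costs, including all preprocessing, is attainable:*

- *(a) bit cost $O(NP\log^2P)$;*
- *(b) $O(N\sqrt P)$ word operations;*
- *(c) $O(N\log^2P)$ word operations, if $\kappa=2$.*

Since $|\log(1+x)|\le2|x|$ for $|x|\le1/2$, summing over the pixels gives the following.

**Corollary 1.** *For $P=3D$, the ideal code length $-\sum_t\log\hat q(v_t|v^{t-1})$ of every image differs from that of the Bayes code by at most $2^{1-D}$ bits.*

An implementation of Proposition 1 on words also has a rounding error of the kind in Theorem 1. Still, one may ask whether a sublinear cost is possible with no error at all. The next theorem shows that it is.

**Theorem 2.** *Under Assumptions 1 and 2, let $\kappa=2$, let every $p_s$ be $\mathrm{Beta}(\alpha,\beta)$, and let the $g_s$ be arbitrary. For every $\epsilon>0$, all the $q^*(\cdot|v^{t-1})$ can be calculated sequentially and exactly, on every image, in $O(ND^{1/2+\epsilon})$ arithmetic operations on real numbers.*

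Lemmas 1–4 and Theorem 1 are proved in Appendix A. Theorem 2 is proved in Appendix B.

## V. Comparison of the costs

Table I shows the costs for $P=3D$, the precision of Corollary 1.

**Table I.** The amortized costs per pixel

| Measure | Block model | Algorithm of [1] | This paper |
|---|---|---|---|
| Bit cost | Any fixed $\kappa$ | $O(D^2\log D)$ | $O(D\log^2D)$ |
| Word operations | Any fixed $\kappa$ | $O(D)$ | $O(\sqrt D)$ |
| Word operations | Bernoulli | $O(D)$ | $O(\log^2D)$ |
| Exact real operations | Bernoulli, beta prior | $O(D)$ | $O(D^{1/2+\epsilon})$ |

Writing one probability takes $\Omega(D)$ bits, so the first row is optimal up to a factor $O(\log^2D)$. In the third row, the total cost falls from $O(N\log N)$ to $O(N(\log\log N)^2)$.

These improvements are asymptotic. In (6), we have $i\ge48\log P$, which exceeds $D$ for images of practical size. Therefore, we report no experiments and claim no practical speedup.

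## VI. Future works

The first future work is to extend Theorem 1(c) and Theorem 2 to $\kappa>2$. The second is to treat block models outside our assumptions, such as Gaussian autoregressive models. The third is to decide whether $O(1)$ word operations per pixel suffice.

## VII. Conclusion

We showed that the Bayes optimal coding probability of the quadtree model can be calculated without visiting the whole path to the root at each pixel. For block models with finitely many contexts, the bit cost is nearly linear in the output length. For the Bernoulli model, the number of word operations per pixel is polylogarithmic in the depth, and the number of exact operations is sublinear in it.

## Appendix A. Validity of the algorithm on words

### A. The property of the Dirichlet prior

Let $\theta^*$ attain $\hat Z(\mathbf a)$, and put $\eta=1/(|\mathbf a|+2)$. Consider the points $\theta=(1-\eta)\theta^*+\eta\theta'$, where all coordinates of $\theta'\in\Theta$ are at least $1/(2|\mathcal V|)$. They satisfy
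$$\theta^{\mathbf a}\ge(1-\eta)^{|\mathbf a|}\hat Z(\mathbf a)\ge\hat Z(\mathbf a)/3.$$
They form a set of volume $\Omega(\eta^\kappa)$ in $\Theta$. Their coordinates are at least $\eta/(2|\mathcal V|)$, so the prior density there is at least a constant times a fixed power of $\eta$. Since $\eta\le1/2$, Assumption 3(a) follows.

Write $(x)_n=x(x+1)\cdots(x+n-1)$. The marginal likelihood is a ratio of products of $O(1)$ such factors, where each $x$ is a hyperparameter or a sum of hyperparameters. Tabulating them for $n\le2N$ gives Assumption 3(b) for $Z_s$. ∎

### B. Proof of Proposition 2

Let every $\tilde q$ be uniform on $\{0,1\}$. Then $q^*=1/2$, and the posterior of $m$ equals its prior. Each block is a leaf with probability at least $2^{-D}$.

Suppose that $\tilde q(\cdot|v^{t-1},s)$ is never queried, for some $t$ and some block $s$ containing pixel $t$. Change this distribution alone so that it gives probability $3/4$ to the value 1. This is again a block model, with a one-point parameter space. The output is unchanged, while $q^*(1|v^{t-1})$ becomes at least $1/2+2^{-D-2}$. No number approximates both values with relative error at most $2^{-D-3}$. Hence, all $(D+1)N$ pairs $(t,s)$ are queried. ∎

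### C. Proof of Lemma 1

Apply (2) successively to $s_D,\dots,s_i$. The blocks $u$ in (3) with $j>i$ contain none of the pixels $t_0,\dots,t$, so $W_u(v^t)=W_u(v^{t_0-1})$. Moreover, $\mathbf a_{s_j}(v^t)=\mathbf a_j+\mathbf e+\mathbf 1_\nu$ for $j\ge i$. The first terms of (2) therefore add up to $U(\mathbf e+\mathbf 1_\nu)$, and what remains is the second term of (5). ∎

### D. Proof of Lemma 2

In this proof, $\mathbf a_u$ and $W_u$ are evaluated at $v^{t_0-1}$. Let
$$\mathcal B=\{\theta:\ \theta^{\mathbf a_i}<\exp(-L^2/4)\,\hat Z(\mathbf a_i)\}.$$

**Step 1: $\mu_\nu(\mathcal B)\le2^{-L^2/8}$.** Put $\xi=2^{-P}(N+2)^{-A}$. By Assumption 3, every block $u$ and every $\theta$ satisfy
$$W_u\ge(1-g_u)Z_u(\mathbf a_u)\ge\xi\hat Z(\mathbf a_u)\ge\xi\,\theta^{\mathbf a_u}.$$
For $j\ge i$, the block $s_j$ is the disjoint union of $s_i$ and the $3(j-i)$ siblings $u$ of $s_i,\dots,s_{j-1}$. By (3),
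$$\omega_j\prod_uW_u=\frac{\omega_i}{g_{s_{i+1}}\cdots g_{s_j}}\le\xi^{-D}\omega_i.$$
Therefore,
$$\omega_j\theta^{\mathbf a_j}=\theta^{\mathbf a_i}\,\omega_j\prod_u\theta^{\mathbf a_u}\le\xi^{-4D}\omega_i\,\theta^{\mathbf a_i}.$$
Integrating over $\mathcal B$ with respect to $p_{s_j}$ and summing over $j$, we obtain
$$\mu(\mathcal B)\le(D+1)\,\xi^{-4D}\exp(-L^2/4)\,\omega_i\hat Z(\mathbf a_i).\tag{10}$$

Next, mix the maximizer of $\theta^{\mathbf a_i}$ with a point having $\theta_\nu=1$, with weights $1-1/N$ and $1/N$. Since $|\mathbf a_i|\le N-1$, this shows $\hat Z(\mathbf a_i+\mathbf 1_\nu)\ge\hat Z(\mathbf a_i)/(3N)$. Keeping only the term $j=i$ in (4),
$$U(\mathbf 1_\nu)\ge\frac{\xi\,\omega_i\hat Z(\mathbf a_i)}{3N}.\tag{11}$$
From (10), (11), $\theta_\nu\le1$, $D\le P$, and $L\ge P^8$,
$$\mu_\nu(\mathcal B)\le3N(D+1)\,\xi^{-4D-1}\exp(-L^2/4)=2^{O(P^2)}\exp(-L^2/4)\le2^{-L^2/8}.$$

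**Step 2: outside $\mathcal B$, we have $|z_\sigma|\le L^{-2}$ for all $\sigma\in\mathcal F$.** The following sums are over the labels with $a_{i,\sigma}>0$. If $n_c$ is the total count of the context $c$ in $\mathbf a_i$, then
$$\sum_\sigma a_{i,\sigma}z_\sigma=\sum_cn_c\Big(\sum_{v:\,a_{i,(c,v)}>0}\theta_{(c,v)}-1\Big)\le0.$$
For $\theta\notin\mathcal B$, we also have
$$-\sum_\sigma a_{i,\sigma}\ln(1+z_\sigma)=\ln\frac{\hat Z(\mathbf a_i)}{\theta^{\mathbf a_i}}\le\frac{L^2}4.$$
Adding the two inequalities,
$$\sum_\sigma a_{i,\sigma}\big(z_\sigma-\ln(1+z_\sigma)\big)\le L^2/4.$$
For $z>-1$, it holds that $z-\ln(1+z)=\int_0^z\frac{x}{1+x}\,\mathrm dx\ge\min\{z^2,1\}/4$. Thus, $a_{i,\sigma}\ge L^6$ implies $z_\sigma^2\le L^{-4}$. ∎

### E. Proof of Lemma 3

The coefficients are integers because $\prod_\sigma r_\sigma!$ divides $k!$ when $|\mathbf r|\le k$. By (7) and the binomial theorem,
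$$G_\nu(\mathbf e)=\int\prod_{\sigma\in\mathcal F}(1+z_\sigma)^{e_\sigma}\,\mathrm d\mu_\nu=\sum_{\mathbf r}\binom{\mathbf e}{\mathbf r}\gamma_{\nu,\mathbf r},\qquad\gamma_{\nu,\mathbf r}=\int z^{\mathbf r}\,\mathrm d\mu_\nu.\tag{12}$$
Let $\mathbf e\in\mathcal E$. Outside the exceptional set of Lemma 2,
$$\sum_{|\mathbf r|=n}\binom{\mathbf e}{\mathbf r}|z^{\mathbf r}|\le\binom{|\mathbf e|}{n}L^{-2n}\le L^{-n}.$$
On the exceptional set, we use $\hat\theta_\sigma\ge L^6/L^{12}$, which gives $|z_\sigma|\le L^6$. The absolute contribution of this set to all the terms of (12) together is at most
$$2^{-L^2/8}(1+L^6)^L\le L^{-k}.$$

Consequently, $|G_\nu(\mathbf e)-1|\le1/(L-1)+L^{-k}\le1/2$, and the terms with $|\mathbf r|>k$ contribute at most $2L^{-k}$. By (8), replacing $\gamma_{\nu,\mathbf r}$ with $L^{-14k}\Gamma_{\nu,\mathbf r}$ in the other terms changes the sum by at most
$$L^{-2k}\sum_{n\le k}\binom{|\mathbf e|}{n}\le L^{-2k}(|\mathbf e|+1)^k\le L^{-k}.$$
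Hence,
$$\left|\frac{H_\nu(\mathbf e)}{k!\,L^{14k}}-G_\nu(\mathbf e)\right|\le3L^{-k}.$$
The relative error is at most $6L^{-k}\le6\cdot2^{-P-7}<2^{-P-4}$. Finally, $0<H_\nu(\mathbf e)\le3\,k!\,L^{14k}<L^{16k}$. ∎

### F. Sequential products of linear polynomials

Let $\mathsf M(B)$ be the cost of multiplying polynomials of degree $O(B)$. We use two known bounds.

- Over the reals, $\mathsf M(B)=O(B\log B\log\log B)$ arithmetic operations [17].
- For integer coefficients of $O(P)$ bits and $B=O(P)$, the exact product takes $\mathsf M(B)=O(B\log B)$ word operations, by a fixed-point fast Fourier transform followed by rounding [18].

The next lemma is known in substance [11], [14]. We prove it in the form that we need.

**Lemma 5.** *Let $B$ be a power of two, and let a linear functional $\Lambda$ be given by $\Lambda(Y^n)$ for $0\le n\le B$. Polynomials $\phi_1,\dots,\phi_B$ of degree at most one arrive in order. At a total cost $O(\mathsf M(B)\log(2B))$, one can output $\Lambda(\phi_1\cdots\phi_h)$ and $\Lambda(Y\phi_1\cdots\phi_h)$ before reading $\phi_{h+1}$, for each $0\le h<B$, and finally output $\phi_1\cdots\phi_B$.*

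*Proof.* For $B=1$, the two values are given. Otherwise, solve the first half recursively, and let $\Phi$ be its product. The numbers $\Lambda(Y^n\Phi)$ for $n\le B/2$ form a correlation of two known sequences, so one polynomial multiplication gives them. Solve the second half for the functional $f\mapsto\Lambda(\Phi f)$, and multiply the two products. The cost satisfies $T(B)\le2T(B/2)+O(\mathsf M(B))$. ∎

### G. Proof of Lemma 4

**Precision.** We use mantissas of $P'$ bits. Each $W_s$ is recalculated by (2) from its counts and its children. Hence, each calculated value of $W_s$, $\omega_j$, $U$, $\hat\theta^{\mathbf e}$, or $G_\nu$ is the value of a formula with $O(DN)$ additions, multiplications and divisions of positive numbers. Its relative error is $O(DN2^{-P'})$, and its exponent has $O(P)$ bits.

Since $G_\nu\le2$, the differences in (7) with $|\mathbf r|\le k$ satisfy $|\gamma_{\nu,\mathbf r}|\le2^{k+1}$ and have absolute error $O(2^kDN2^{-P'})$. A suitable $P'=O(P)$ makes this error less than $L^{-14k}/4$. Rounding then gives integers of $O(P)$ bits that satisfy (8).

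There are $O(P^\kappa)$ vectors $\mathbf f$ with $|\mathbf f|\le k$, and each $G_\nu(\mathbf f)$ costs $O(P)$ word operations by (4). Taking differences one coordinate at a time, we obtain all the $\gamma_{\nu,\mathbf r}$ in $O(P^{\kappa+1})\le O(L)$ word operations.

**Tables.** Fix $J=64\kappa k$ distinct primes $\pi_1,\dots,\pi_J$ in $[\sqrt R,R]$. They exist because this interval contains $\Omega(R/\log R)$ primes, while $R\ge P^2$ and $J=O(P)$. Their product $\Pi$ satisfies
$$L^{16k}\le\Pi\le L^{32k}=2^{O(P)}.$$
The primes and all the other constants used below are independent of the image. They are calculated once, within $O(N)$ word operations since $N\ge L^{12}$.

At the start of a run, tabulate $H_\nu\bmod\pi_n$ on $\{0,\dots,\pi_n-1\}^{\mathcal F}$ for every $n$ and $\nu$. One entry takes $O(P^{\kappa+1})$ word operations directly from Definition 5. Since $\kappa\ge2$ and $R\ge P^2$, the total is
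$$O(JR^\kappa P^{\kappa+1})\le O(R^\kappa P^{\kappa+2})\le O(R^{2\kappa})=O(L).$$

As $H_\nu$ has integer coefficients, $H_\nu(\mathbf e)\bmod\pi_n$ is the table entry at $\mathbf e\bmod\pi_n$. By Lemma 3, $0<H_\nu(\mathbf e)<\Pi$ for $\mathbf e\in\mathcal E$. Thus, $J$ table entries determine $H_\nu(\mathbf e)$.

**Proof of (a).** Here $L=P^{O(1)}$, so the tables and constants can be stored at addresses of $O(\log P)$ bits. The $J=O(P/\log P)$ lookups have a total bit cost $O(P\log\log P)$.

Merge the residues along a balanced binary tree. Residues $x_1\bmod n_1$ and $x_2\bmod n_2$ are merged into
$$x_1+n_1\big((x_2-x_1)n_1^{-1}\bmod n_2\big),$$
where the inverse is precalculated. On each of the $O(\log P)$ levels, the operands have total length $O(P)$, so the level has bit cost $O(P\log P)$.

**Proof of (b).** Precalculate integers $I_n<\Pi$ that are 1 modulo $\pi_n$ and 0 modulo the other primes. Multiply each residue by $I_n$, add, and reduce modulo $\Pi$. This takes $O(J)=O(k)$ word operations.

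**Proof of (c).** The labels are 0 and 1. If $\mathcal F$ is empty, $H_\nu$ is a constant. Otherwise, there are a function $y$ of $\theta$ and nonzero integers $b_\sigma$ with
$$z_\sigma=b_\sigma y,\qquad|b_\sigma|\le L^{12}\qquad(\sigma\in\mathcal F).$$
If one label is frequent, take $b_\sigma=1$. If both are, then $a_{i,0}z_0+a_{i,1}z_1=0$, and we take $b_0=-a_{i,1}$ and $b_1=a_{i,0}$.

By (12), $\int y^n\,\mathrm d\mu_\nu=\gamma_{\nu,n\mathbf 1_\sigma}/b_\sigma^n$ for $\sigma\in\mathcal F$. For $n\le k$, we can therefore calculate an integer $\Lambda_n$ within 1 of $L^{14k}\int y^n\,\mathrm d\mu_\nu$. Then $\Gamma_{\nu,\mathbf r}=b^{\mathbf r}\Lambda_{|\mathbf r|}$ satisfies (8), and we use this choice. Define $\Lambda(Y^n)=\Lambda_n$ for $n\le k$ and $\Lambda(Y^n)=0$ for $n>k$. By the binomial theorem,
$$H_\nu(\mathbf e)=k!\,\Lambda\Big(\prod_{\sigma\in\mathcal F}(1+b_\sigma Y)^{e_\sigma}\Big).$$

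Let $B$ be the power of two in $[k,2k)$. Divide the run into batches of $B$ pixels, and apply Lemma 5 to each batch, where a pixel with label $\sigma$ supplies $1+b_\sigma Y$. After a batch with product $\Phi$, replace the functional by $f\mapsto\Lambda(\Phi f)$. The new functional still vanishes on $Y^n$ for $n>k$, and one polynomial multiplication gives it.

This calculation is exact in integers, and they fit in words. Indeed, the products formed have coefficients at most $(1+L^{12})^{2k}=2^{O(P)}$ in absolute value. Every stored value of a functional is the original $\Lambda$ applied to a power of $Y$ times at most $L$ linear factors. Its absolute value is at most
$$(k+1)L^{13k}\max_n|\Lambda_n|=2^{O(P)}.$$
Thus, a batch costs $O(B\log^2B)$ word operations. An incomplete last batch is included in the $O(L)$ operations of the run. ∎

### H. Proof of Theorem 1

**Accuracy.** By Lemmas 1 and 3 and the precision analysis above, both terms of (5) are obtained with relative error less than $2^{-P-3}$. They are nonnegative, so the same holds for their sum. After the normalization (1), the relative error is less than $2^{-P-1}$. Rounding the denominator upward and the quotients downward keeps the error below $2^{-P}$ and makes the sum at most 1.

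**The number of runs.** At most $N/L$ runs end because $L$ divides $t+1$. Suppose that a run ends with a label $\sigma\notin\mathcal F$. This label occurred fewer than $L^6$ times in $s_i$ before the run, and did not occur earlier in the run. Hence, the last pixel is one of the first $L^6$ occurrences of $\sigma$ in $s_i$.

Each of the $N/L^{12}$ blocks of height $i$ has at most $\kappa L^6$ such pixels. Therefore, the number of runs is at most
$$N/L+\kappa N/L^6=O(N/L).$$

**Cost.** Steps 1 and 4 take $O(L+D)=O(L)$ word operations per run, and hence $O(N)$ in total. Steps 2 and 3 take $O(i)=O(\rho)$ word operations per pixel, together with $|\mathcal V|$ evaluations by Lemma 4.

- For (a), take $\rho=\lceil2\log P\rceil$. The $O(\log P)$ word operations have bit cost $O(P\log^2P)$, as do the evaluations by Lemma 4(a).
- For (b), take $\rho=\lceil\sqrt P\rceil$ and use Lemma 4(b). Both $i$ and $k$ are $O(\sqrt P)$.
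- For (c), take $\rho=\lceil2\log P\rceil$ and use Lemma 4(c).

In the excluded cases, where $P$ is bounded or $i>D$, Proposition 1 takes $O(1)$ or $O(i)$ word operations per pixel, respectively. It therefore meets the same bounds. ∎

## Appendix B. The algorithm in exact arithmetic

We prove Theorem 2 using the following result of Lotti and Romani [15]: for every $\epsilon>0$, there is an integer $K\ge1$ such that an $n^K\times n$ matrix can be multiplied by an $n\times n$ matrix in $O(n^{K+1+\epsilon})$ arithmetic operations.

In this appendix, we replace (6) as follows. Let $B$ be the least power of two with $B^2\ge D+1$, and let $n=(B+1)^2=\Theta(D)$. Let $L=2^i$ be the largest power of two with $L/B+1\le n^K$. Then $B$ divides $L$, $L/B=\Theta(n^K)$, and $i=O(\log D)$. We may assume $i\le D$, since this fails for only finitely many $D$. The runs are now the rows of the blocks of height $i$, and each has $L$ pixels.

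**Step 1: reduction to moments.** Identify $\theta$ with the probability of the value 1. Suppose that $M_r=\int\theta^r\,\mathrm d\mu$ is known for $0\le r\le L$ at the start of a run. Apply Lemma 5 with length $L$ to $\Lambda(Y^r)=M_r$, where a pixel supplies $Y$ if its value is 1 and $1-Y$ otherwise.

Before each pixel, this gives $U(\mathbf e)$ and $U(\mathbf e+\mathbf 1_1)$. Their difference is $U(\mathbf e+\mathbf 1_0)$. By (5) and (1), we obtain $q^*$ exactly in amortized $O(\log^3D)$ operations per pixel. The large blocks are updated in $O(D)$ operations per run. It remains to calculate the $M_r$.

**Step 2: one matrix product per run.** For $i\le j\le D$, put
$$w_j=\omega_j(1-g_{s_j})Z_{s_j}(\mathbf a_j),\qquad x_j=a_{j,1}+\alpha,\qquad y_j=|\mathbf a_j|+\alpha+\beta.$$
The moments of the beta distribution give $M_r=\sum_jw_j(x_j)_r/(y_j)_r$. Write $r=\tau B+h$ with $0\le\tau\le L/B$ and $0\le h<B$. Then
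$$M_{\tau B+h}=\sum_jE_{\tau,j}\,(x_j+\tau B)_h\,(y_j+\tau B+h)_{B-h},\qquad E_{\tau,j}=\frac{w_j\,(x_j)_{\tau B}}{(y_j)_{\tau B+B}}.\tag{13}$$
We tabulate $(\alpha)_r$, $(\beta)_r$, and $(\alpha+\beta)_r$ for $r\le3N$ once. Each $Z_s$ and each $E_{\tau,j}$ then takes $O(1)$ operations.

Define functionals on bivariate polynomials by
$$\Lambda_\tau(X^bY^{b'})=\sum_jE_{\tau,j}\,x_j^by_j^{b'}\qquad(0\le b,b'\le B).$$
The matrix $(x_j^by_j^{b'})$, with rows $j$ and columns $(b,b')$, does not depend on $\tau$. Therefore, all these values are the entries of one matrix product, whose factors have sizes at most $n^K\times n$ and $n\times n$. It costs $O(n^{K+1+\epsilon})=O((L/B)D^{1+\epsilon})$.

**Step 3: recovery of the moments.** Fix $\tau$. For each $b'\le B$, apply Lemma 5 to the functional $f\mapsto\Lambda_\tau(f(X)Y^{b'})$ with $\phi_h=X+\tau B+h-1$. This gives
$$\Lambda_\tau\big((X+\tau B)_h\,Y^{b'}\big)\qquad(0\le h<B,\ 0\le b'\le B)$$
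in $O(B^2\log^3B)$ operations.

Expand the polynomials $(Y+\tau B+h)_{B-h}$ for $h=B-1,\dots,0$. Each is a linear factor times the preceding one, so this takes $O(B^2)$ operations. By (13), each $M_{\tau B+h}$ is now an inner product of length $B+1$.

Altogether, a run costs
$$O\!\left(\frac LB\big(D^{1+\epsilon}+B^2\log^3B\big)+L\log^3D\right)=O(LD^{1/2+\epsilon}).$$
There are $N/L$ runs, which proves Theorem 2. ∎
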